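# Properly Learning Parity Decision Trees Is Hard under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushilevitz and Mansour showed that decision trees with linear operations over $GF(2)$, now called *parity decision trees*, can be learned in polynomial time under the uniform distribution using membership queries. Their hypothesis is the sign of a sparse Fourier expansion. This paper shows that, under the randomized Exponential Time Hypothesis, no polynomial time algorithm can return a parity decision tree instead.

We prove two lower bounds under this assumption, for targets of size $m$. First, there is a constant $\varepsilon>0$ such that finding a tree of size $m$ with error $\varepsilon$ takes time $m^{\log m/(\log\log m)^{O(1)}}$. For ordinary decision trees, time $\mathrm{poly}(n)\cdot m^{O(\log\log m)}$ is known to suffice. Second, for error $1/m$ the same lower bound holds for hypotheses of any polynomial size, and time $2^{(\log m)^{12/11-o(1)}}$ is needed when the size of the tree is not restricted at all.

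## 1 Introduction

A learning algorithm is *proper* if its hypothesis has the same form as its target. For decision trees this is a natural demand, since a tree is easy to read and to evaluate. This work asks whether the Fourier algorithm for decision trees has a proper counterpart.

The main theorem of [KM93] concerns trees whose nodes test the parity of an arbitrary set of the $n$ variables. A tree of size $m$ is learned to error $\varepsilon$, under the uniform distribution and with membership queries, in time $\mathrm{poly}(n,m,1/\varepsilon)$. The output is not a tree. For *ordinary* trees, whose nodes test single variables, [BLQT22] showed that a tree can be had at little extra cost. For constant $\varepsilon$, their algorithm returns a tree of size $m$ in time $\mathrm{poly}(n)\cdot m^{O(\log\log m)}$.

We show that the model of [KM93] behaves differently. Assuming the randomized Exponential Time Hypothesis (rETH), we prove the following bounds for learning by parity decision trees, under the uniform distribution and with membership queries. Here $C$ is any constant.

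| Error | Size of hypothesis | Time required | Theorem |
|---|---|---|---|
| a small absolute constant | $m(\log m)^C$ | $m^{\log m/(\log\log m)^{O(1)}}$ | 3.6 |
| $1/m$ | $m^C$ | $m^{\log m/(\log\log m)^{O(1)}}$ | 4.5 |
| $1/m$ | unrestricted | $2^{(\log m)^{12/11}/(\log\log m)^{O(1)}}$ | 4.5 |

The first line separates parity trees from ordinary trees. It holds for $n\le 2\log m$. In that range it is nearly tight, since dynamic programming over affine subspaces finds a smallest tree in time $2^{O(n^2)}=m^{O(\log m)}$. The last line rules out a proper version of the theorem of [KM93], however large a tree we accept.

The proofs reduce satisfiability to finding a low-dimensional subspace that intersects each of many given subspaces. They rest on three ideas.

- *The inner product forces a choice.* In [KM93] the inner product shows that their bound on the $L_1$ norm is tight. It has exponentially many near-optimal trees: one may read $y$ along any subspace $U$ and $z$ along $U^\perp$. We let $\langle y,z\rangle$ select a further space of parities to be read. A tree must choose $U$ before it sees this selection, and it stays small only if $U$ intersects the selected space. Up to logarithmic factors, a tree of depth $L$ thus commits to $L^2$ bits.

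- *A small space of polynomials holds few strings.* We encode a string by the roots of a polynomial. We show that about $r$ divisibility questions split any $r$-dimensional space into at most $r$ genuine encodings. This gives a polynomial gap for the subspace problem.

- *Intersecting subspaces means pruning.* A union of randomly shifted subspaces has a small tree when a few parities rule out almost all of them at once. This turns a gap in dimension into a gap in the logarithm of the tree size.

### 1.1 Relations to Other Works

The closest lower bounds are those of Koch, Strassle and Tan for ordinary trees. They proved superpolynomial bounds for learning from examples [KST23a], NP-hardness of proper learning with queries [KST23b], and the same for hypotheses larger by any constant factor [KST24]. In these results the reduction chooses the distribution. Feldman [Fel06] proved that DNF formulas are hard to learn properly with queries. As in [KST23b], our targets can be evaluated without knowing a solution to the hard instance. We know of no published time lower bound for properly learning parity trees under the uniform distribution.

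Chattopadhyay, Garg and Sherif [CGS20], extending [CMS19], showed that a union of subspaces is hard for parity trees when the dual subspaces form a *subspace design*. The second half of Lemma 4.4 is essentially their argument. The count in Lemma 3.1 refines the standard proof that random subspaces form a design (see [GX13, CGS20]).

Several other tools are borrowed. The inequality in Lemma 4.1 is the folded Wronskian argument of Guruswami and Kopparty [GK16] (see also [FS12]). The maximal rank argument in Lemma 4.3 is due to Flanders [Fla62]. The summaries of Section 4.2 are in the spirit of hash trees [Mer87]. Reading parities before knowing which ones will be needed is the setting of coded caching [MN14]. A related problem, finding a low-rank matrix in a linear space, is shown to be hard to approximate in [GRT26] by different methods.

### 1.2 Organization

Section 2 gives the definitions and the hardness assumption. Section 3 treats constant error. Section 4, which is independent of Section 3, treats large hypotheses. Section 5 lists open problems.

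## 2 Preliminaries

### 2.1 Parity decision trees

A *parity decision tree* queries a linear form over $GF(2)$ at each inner node, and has leaves labeled $\pm1$. Its *size* is its number of leaves. Deleting redundant nodes, we may assume that the queries on each path are linearly independent.

The *query space* of a node is the span of the queries above it, and its dimension is the depth of the node. The *cell* of a node is the affine subspace of inputs that reach it. Logarithms are to base 2. The following facts are immediate.

**Claim 2.1**

1. *In a tree of size $M$, the inputs that reach depth greater than $\log M+j$ have probability at most $2^{-j}$.*
2. *Let a cell have query space $Q$, and let $W$ be a space of parities. The parities in $W$ take $2^{\dim W-\dim(W\cap Q)}$ joint values on the cell, all equally likely.*

We group bits into elements of a field $K=GF(2^s)$. A vector $\xi\in K^j$ stands for the parity $x\mapsto \mathrm{Tr}\langle \xi,x\rangle$ on $K^j$, where $\langle\xi,x\rangle=\sum_i\xi_ix_i$. Every parity has this form. We write $\dim$ for dimension over $GF(2)$, $\dim_K$ for dimension over $K$, and $KP$ for the $K$-span of $P$. One linear space *hits* another if they share a nonzero vector, and *misses* it otherwise.

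### 2.2 Learning model

The learner receives $n$, $m$ and $\varepsilon$. It has membership queries to a function $f$ computed by a parity decision tree of size at most $m$. With probability at least $2/3$ it must output a parity decision tree $h$, written out node by node, such that $\Pr_x[h(x)\ne f(x)]\le\varepsilon$ for uniform $x$. We call this a *proper learner with error $\varepsilon$*, and state any bound on the size of $h$ separately.

### 2.3 The hardness assumption

The hypothesis rETH says that, for some $\beta>0$, no bounded-error randomized algorithm solves 3SAT on $N$ variables in time $2^{\beta N}$. The next statement is a standard consequence of the sparsification lemma [IPZ01], quasi-linear PCPs [BS08, Din07], and reduction to bounded occurrence [PY91].

**Theorem 2.2** *Assume rETH. There are constants $\gamma\in(0,1]$, $\Delta$ and $c_0$ with the following property. Consider 3CNF formulas on $N$ variables, each variable occurring in at most $\Delta$ clauses. Call such a formula **far** if every assignment violates at least $\gamma N$ clauses. No bounded-error randomized algorithm distinguishes satisfiable formulas from far ones in time $2^{N/(\log N)^{c_0}}$.*

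Throughout, $\varphi$ is such a formula and $N$ is sufficiently large. Adding unused variables changes only the constants, so we take $N$ to be a power of two. We fix
$$\eta=\frac{\gamma}{40(\Delta+1)^2}.$$

## 3 Learning with constant error

In this section we turn $\varphi$ into a function of about $\sqrt N$ variables. Fix a constant $C$, and choose parameters as follows.

- Let $\sigma=3\log N$.
- Let $s=\Theta(\log N)$ be a **prime** with $s\ge10\sigma$ and $s\ge 2C\log N$. Let $K=GF(q)$, where $q=2^s$.
- Let $k$ be the least power of two with $k^2\ge 8Ns/\eta$.
- Let $b=2N/k$ and $d=\lceil(\frac12+\eta)b\rceil$.

Then
$$ds\le bs\le \eta k/4. \tag{1}$$

### 3.1 From a formula to subspaces

An *edge* is either the set of literals of a clause or a pair $\{v,\neg v\}$. There are at most $(\Delta+1)N$ edges, and each literal lies in at most $\Delta+1$ of them.

Partition the $2N$ literals at random into $k$ *blocks* of size $b$. Give each literal $\ell$ its own point $\alpha_\ell\in K$. For each block $j$, choose a uniformly random $K$-linear map $M_j$ from the polynomials of degree less than $d$ into $K^{2k}$. For a literal $\ell$ in block $j$ and an edge $e$, define
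$$S_j=\mathrm{im}\,M_j,\qquad H_\ell=\{M_jp: p(\alpha_\ell)=0\},\qquad H_e=\sum_{\ell\in e}H_\ell .$$

**Lemma 3.1** *The following hold with probability $1-o(1)$.*

1. *If $\varphi$ is satisfiable, some $K$-subspace $U\subseteq K^{2k}$ with $\dim_KU=k$ hits every $S_j$ and every $H_e$.*
2. *If $\varphi$ is far, every $K$-subspace $U$ with $\dim_KU\le(1+\eta)k$ misses more than $\eta k$ of the $S_j$ or more than $\eta N$ of the $H_e$.*

**Proof:** With probability $1-o(1)$ all the $M_j$ are injective. By Markov's inequality, with probability $1-o(1)$ at most $\eta N$ edges have two literals in the same block.

For part 1, fix a satisfying assignment. Exactly half of the literals are true. By Hoeffding's bound, with probability $1-o(1)$ every block has fewer than $d$ true literals. Let $p_j$ be the product of $X-\alpha_\ell$ over the true literals of block $j$. Every edge contains a true literal, so any $k$-dimensional space containing all the vectors $M_jp_j$ works.

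For part 2, enlarge $U$ so that its dimension is $u=\lfloor(1+\eta)k\rfloor$. For a set $T$ of blocks, let $\kappa(T)$ be the $K$-dimension of the kernel of
$$(p_j)_{j\in T}\ \mapsto\ \sum_{j\in T}M_jp_j \bmod U .$$
We claim that with probability $1-o(1)$, for every $U$ and every partition of the blocks into sets $T$ of size at most three,
$$\sum_T\kappa(T)\le(1+3\eta)k. \tag{2}$$

Fix $U$ and the partition. The maps above are independent uniform matrices, each with $2k-u$ rows and at most $3d$ columns. Hence $\Pr[\kappa(T)\ge i]\le q^{-i(2k-u-3d)}$. Let $J=\lceil(1+3\eta)k\rceil$. Summing over the ways to split $J$ among the parts, and using (1), we see that (2) fails with probability at most
$$2^{J+k}q^{-J(2k-u-3d)}\le 2^{J+k}q^{-(1+3\eta)(1-1.1\eta)k^2}\le 2^{J+k}q^{-(1+\eta)k^2}.$$
There are at most $2^{2k}q^{u(2k-u)}\le2^{2k}q^{k^2}$ spaces $U$, and at most $k^k\le q^k$ partitions. The claim follows.

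Now suppose that $U$ misses at most $\eta k$ of the $S_j$ and at most $\eta N$ of the $H_e$. Write $\kappa_j=\kappa(\{j\})=\dim_K(U\cap S_j)$. At least $(1-\eta)k$ blocks have $\kappa_j\ge1$. So by (2), at most $4\eta k$ blocks have $\kappa_j\ge2$.

Call a set $T$ of at most three blocks *dependent* if $\kappa(T)>\sum_{j\in T}\kappa_j$. Take a maximal family of disjoint dependent sets, and complete it to a partition using singletons. By (2), the family has at most $4\eta k$ members. Call a block *bad* if it lies in a member of the family or has $\kappa_j\ge2$. There are at most $16\eta k$ bad blocks, and every dependent set contains one.

Call a literal $\ell$ *chosen* if its block is not bad and $U$ hits $H_\ell$. The chosen literals of a block correspond to roots of a single nonzero polynomial of degree less than $d$. So at most $k(d-1)\le(1+2\eta)N$ literals are chosen.

Suppose that $U$ hits $H_e$, and that the literals of $e$ lie in distinct blocks, none of them bad. These blocks do not form a dependent set, so their joint kernel is the product of their separate kernels. Thus, in a nonzero sum $\sum M_jp_j\in U\cap H_e$, every summand lies in $U$. Some summand is nonzero, so $e$ contains a chosen literal. The number of edges with no chosen literal is therefore at most
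$$2\eta N+16\eta kb(\Delta+1)\le E,\qquad\text{where } E=34(\Delta+1)\eta N.$$

In particular, at most $E$ variables have no chosen literal. It follows that at most $E+2\eta N$ variables have both literals chosen. Set each variable so that one of its chosen literals, if it has any, is true. This violates at most $E+\Delta(E+2\eta N)<\gamma N$ clauses, so $\varphi$ is not far. □

### 3.2 The target function

The input is $x=(y,z,w)\in K^{2k}\times K^{2k}\times K^k$, so $n=5ks$. Let $\mathcal X$ be the space of parities that involve only $y$ and $z$.

A *test* is a pair $(W^0,c)$, where $W^0\subseteq\mathcal X$ is a $K$-subspace and $c$ is an integer. There are three kinds:

- the *block tests* $(S_j,1)$, with $S_j$ viewed as parities of $y$;
- the *edge tests* $(H_e,1)$, with $H_e$ viewed as parities of $y$;
- the *$z$-test*, in which $W^0$ consists of all parities of $z$ and $c=k$.

We *pad* each test by adding to $W^0$ all parities of the first $k+c-\dim_KW^0$ coordinates of $w$. The resulting space $W$ has $\dim_KW=k+c$ and $W\cap\mathcal X=W^0$.

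Fix $\lambda_1,\dots,\lambda_\sigma\in K$, linearly independent over $GF(2)$. The *index* of $x$ is
$$\iota(x)=\big(\mathrm{Tr}(\lambda_1\langle y,z\rangle),\dots,\mathrm{Tr}(\lambda_\sigma\langle y,z\rangle)\big).$$
Assign a test to each of the $2^\sigma=N^3$ indices. Do this so that each block test gets at least a $1/(4k)$ fraction of them, each edge test at least a $1/(4(\Delta+1)N)$ fraction, and the $z$-test at least a quarter. Write $W_i$ for the padded space assigned to index $i$.

The *key* of $x$ consists of $\iota(x)$ together with the values at $x$ of the parities in $W_{\iota(x)}$. Give each key an independent random sign, and let $f(x)$ be the sign of the key of $x$. Set
$$m=2^{3ks+\sigma}.$$

**Lemma 3.2** *If $U$ is as in part 1 of Lemma 3.1, then $f$ has a tree of depth at most $\log m$.*

**Proof:** Query the parities $U$ of $y$ and the parities $U^\perp$ of $z$. This takes $2ks$ queries. On each resulting cell we have $y=y_0+y'$ and $z=z_0+z'$, with $y'\in U^\perp$ and $z'\in U$. Since $\langle y',z'\rangle=0$, the inner product is affine on the cell. So $\sigma$ more queries give the index.

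The parities already queried intersect the selected space $W$ in $K$-dimension at least $c$. Hence $ks$ more queries give the key. □

### 3.3 Small trees yield subspaces

The next lemma says that the index stays hidden until almost half of $(y,z)$ has been read. It also says that a tree which learns the index economically must have read nearly a $K$-subspace.

**Lemma 3.3** *Let a cell have query space $Q$. Put $P=Q\cap\mathcal X$ and $p=\dim P$.*

1. *If $p\le2ks-\sigma-1$, every index has probability between $2^{-\sigma-1}$ and $2^{-\sigma+1}$ on the cell.*
2. *If some index has probability at least $2^{-\sigma+2}$ on the cell, then $\dim_K KP\le p/s+2(p-2ks)+4\sigma$.*

**Proof:** On the cell, $(y,z)$ is uniform on a coset of $V=P^\perp\subseteq K^{4k}$, and $\dim V=4ks-p$. For $\lambda\ne0$, put
$$\beta(\lambda)=\big|\mathbb E(-1)^{\mathrm{Tr}(\lambda\langle y,z\rangle)}\big|,\qquad P_\lambda=\{(y,z):\lambda(z,y)\in P\}.$$
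The bilinear form of the quadratic function in the exponent is $\mathrm{Tr}(\lambda\langle y,z'\rangle+\lambda\langle y',z\rangle)$. Its radical on $V$ is $V\cap P_\lambda$. Squaring the expectation therefore gives
$$\beta(\lambda)^2\le2^{\dim(V\cap P_\lambda)-\dim V}. \tag{3}$$
By Fourier inversion, every index $i$ satisfies
$$\big|2^\sigma\Pr[\iota=i]-1\big|\le\sum_\lambda\beta(\lambda), \tag{4}$$
where $\lambda$ ranges over the nonzero sums of $\lambda_1,\dots,\lambda_\sigma$.

In part 1, (3) gives $\beta(\lambda)\le2^{p-2ks}\le2^{-\sigma-1}$. So the sum in (4) is at most $1/2$.

In part 2, the sum in (4) is at least 3. So two distinct elements $\lambda,\mu$ have $\beta\ge2^{-\sigma}$. By (3), each of $V\cap P_\lambda$ and $V\cap P_\mu$ has codimension at most $2\sigma$ in $V$. With $\theta=\lambda/\mu$, this gives
$$\dim(P\cap\theta P)=\dim(P_\lambda\cap P_\mu)\ge4ks-p-4\sigma.$$
Thus adding $\theta P$ to $P$ raises the dimension by at most $g=2(p-2ks)+4\sigma$.

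Since $s$ is prime and $\theta\notin GF(2)$, we have $KP=P+\theta P+\dots+\theta^{s-1}P$. Each summand adds at most $g$ dimensions to the one before it. So $\dim KP\le p+sg$. □

Call $x$ *heavy* in an affine subspace $A\ni x$ if at least a $2^{-\sigma+2}$ fraction of $A$ has the same key as $x$. Otherwise call it *light*. Fix
$$\varepsilon=\frac{\eta}{40(\Delta+1)}.$$

**Lemma 3.4** *With probability $1-o(1)$, every affine subspace $A$ satisfies*
$$\big|\mathbb E_{x\in A}[f(x)\cdot\mathbf 1(x\text{ is light in }A)]\big|\le\varepsilon.$$

**Proof:** For fixed $A$, the expectation is a weighted sum of independent signs, and the squares of the weights add up to at most $2^{-\sigma+2}$. By Hoeffding's bound, the inequality fails with probability at most $2e^{-\varepsilon^2N^3/8}$. There are at most $2^{n^2+n}$ affine subspaces, and $n^2=O(N\log^3N)$. □

**Lemma 3.5** *If $\varphi$ is far, then with probability $1-o(1)$ every tree of size at most $2^{s/2}m$ has error greater than $\varepsilon$ with respect to $f$.*

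**Proof:** Assume the conclusions of Lemmas 3.1 and 3.4. Let $h$ be a tree of this size with error at most $\varepsilon$.

*Most inputs are good.* Applying Lemma 3.4 to the cell of each leaf gives
$$1-2\varepsilon\le \mathbb E[fh]\le\Pr[x\text{ is heavy in its leaf}]+\varepsilon.$$
Call $x$ *good* if it is heavy in its leaf and that leaf has depth at most
$$L=3ks+s/2+2\sigma.$$
Since $2^{-\sigma}\le\varepsilon$, Claim 2.1 shows that at least a $1-4\varepsilon$ fraction of the inputs are good.

*The tree commits before it sees the index.* Let $p_0=2ks-\sigma-1$. A *checkpoint* is the first node on a path whose query space intersects $\mathcal X$ in dimension $p_0$. Each query raises this dimension by at most one. So by Lemma 3.3(1), every good input passes a checkpoint.

The cells of the checkpoints are disjoint. Hence, at some checkpoint $v$, at least a $1-4\varepsilon$ fraction of the cell is good. Let $P$ be the intersection of $\mathcal X$ with the query space of $v$.

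Call a test *witnessed* if it is assigned to the index of some good input in the cell of $v$. By Lemma 3.3(1), all but an $8\varepsilon$ fraction of the indices occur on such inputs. So the $z$-test is witnessed. So are all but at most $\eta k$ block tests and all but at most $\eta N$ edge tests.

*The commitment passes every witnessed test.* Let $(W^0,c)$ be witnessed, with padded space $W$. Let $Q$ be the query space of the leaf of a witness. The witness is heavy, so Claim 2.1 gives
$$\dim(Q\cap W)\ge(k+c)s-\sigma. \tag{5}$$
Both $P$ and $Q\cap W$ lie in $Q$. Therefore
$$\dim(P\cap W)\ge p_0+(k+c)s-\sigma-L=cs-s/2-4\sigma-1>(c-1)s.$$
Since $P\cap W\subseteq W^0$, it follows that
$$\dim_K(KP\cap W^0)\ge c. \tag{6}$$

*The commitment has small $K$-span.* Take a witnessed block test, with $Q$ as above. Its padding has $K$-dimension $k+1-d$. By (5), $Q$ contains a subspace of codimension at most $\sigma$ in the padding. The padding misses $\mathcal X$, so
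$$\dim(Q\cap\mathcal X)\le L-(k+1-d)s+\sigma\le2ks+ds.$$
Lemma 3.3(2) applies to this leaf, and $P\subseteq Q\cap\mathcal X$. Using (1),
$$\dim_KKP\le2k+d+2ds+4\sigma\le(2+\eta)k.$$

Finally, let $U$ consist of the elements of $KP$ that involve only $y$. By (6) for the $z$-test, $\dim_KU\le(1+\eta)k$. By (6) for the other tests, $U$ misses at most $\eta k$ of the $S_j$ and at most $\eta N$ of the $H_e$. This contradicts Lemma 3.1. □

These lemmas give the first main result.

**Theorem 3.6** *Assume rETH. There are constants $\varepsilon,c>0$ such that, for every constant $C\ge0$, no proper learner with error $\varepsilon$ and hypothesis size at most $m(\log m)^C$ runs in time $m^{\log m/(\log\log m)^c}$. This holds even for targets of depth at most $\log m$ on $n\le2\log m$ variables.*

**Proof:** Given $\varphi$, build the truth table of $f$ in time $2^{O(n)}$. Run the learner for its allotted time. Accept if it returns a tree of size at most $m(\log m)^C$ and error at most $\varepsilon$, which can be checked in time $2^{O(n)}$.

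If $\varphi$ is satisfiable, we accept with probability at least $2/3-o(1)$, by Lemmas 3.1 and 3.2. If $\varphi$ is far, we accept with probability $o(1)$, by Lemma 3.5 and the inequality $(\log m)^C\le N^C\le2^{s/2}$.

We have $(\log m)^2=\Theta(N\log^3N)$ and $\log\log m=\Theta(\log N)$. For $c=c_0+4$, a constant number of repetitions contradicts Theorem 2.2. □

## 4 Learning with large hypotheses

In this section we create a large gap in the *logarithm* of the tree size. The gap is governed by an integer $r$ with $2\le r\le N^{1/10}$. Symbols from Section 3 are reused with new meanings.

Let $F=GF(2^{s_0})$, where $s_0=10\log N$. Let $K=GF(2^s)$ be an extension of $F$, whose degree is fixed in Section 4.3. Let $\omega$ generate the multiplicative group of $F$.

### 4.1 Encoding strings by polynomials

Put $\delta=r^2$, and let $\ell$ be a string length with $2\ell\delta<|F|-1$. For a position $0\le i<\ell$ and a bit $\beta$, define
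$$G_{i,\beta}(X)=\prod_{j=0}^{\delta-1}\big(X-\omega^{(2i+\beta)\delta+j}\big).$$
These polynomials are pairwise coprime. Encode a string $u\in\{0,1\}^\ell$ by $E(u)=\prod_iG_{i,u_i}$. This lies in the space $\mathcal P$ of polynomials over $K$ of degree at most $\ell\delta$.

Consider an ordinary decision tree that queries positions of $u$. For a leaf $T$, let $U_T\subseteq\mathcal P$ consist of the polynomials divisible by $G_{i,\beta}$ for every answer "$u_i=\beta$" on the path to $T$. Thus $E(u)\in U_T$ exactly when $u$ reaches $T$.

**Lemma 4.1** *Let $Z\subseteq\mathcal P$ be a $K$-subspace with $\dim_KZ\le r$. There is an ordinary decision tree with at most $2r$ inner nodes such that, at each leaf $T$, the space $Z\cap U_T$ is either zero or the line spanned by some $E(u)$. At most $r$ leaves are of the second kind.*

We call the strings $u$ at these leaves the *list* of $Z$.

**Proof:** The case $Z=0$ is trivial. For $z=\dim_KZ\ge1$, we show by induction that $2z-1$ inner nodes and $z$ nonzero leaves suffice.

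Let $Z_{i,\beta}$ be the space of multiples of $G_{i,\beta}$ in $Z$, and let $z_{i,\beta}$ be its dimension. Call position $i$ *settled* if $Z_{i,\beta}=Z$ for some $\beta$. If all positions are settled, then all of $Z$ is divisible by some $E(u)$. This polynomial has degree $\ell\delta$, so it spans $Z$, and one leaf suffices.

Otherwise, suppose that $\ell'\ge1$ positions are unsettled. Divide $Z$ by one common factor $G_{i,\beta}$ for each settled position. The resulting polynomials have degree at most $\ell'\delta$. For a basis $p_0,\dots,p_{z-1}$ of their space, form
$$\Phi(X)=\det\big(p_a(\omega^jX)\big)_{0\le a,j<z}.$$
A change of basis multiplies $\Phi$ by a nonzero constant. In a basis with distinct degrees, the coefficient of $X^{\sum_a\deg p_a}$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $\omega^{\deg p_a}$. So $\Phi\ne0$. Also $\deg\Phi\le z\ell'\delta$.

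For an unsettled position $i$, use a basis that contains $z_{i,\beta}$ multiples of $G_{i,\beta}$. Their rows vanish at each of the first $\delta-z+1$ roots of $G_{i,\beta}$. Each of these points is therefore a root of $\Phi$ of multiplicity at least $z_{i,\beta}$. Counting roots gives
$$\sum_{i\text{ unsettled}}(z_{i,0}+z_{i,1})\le\frac{z\ell'\delta}{\delta-z+1}<\ell'(z+1),$$
where the last step uses $\delta\ge z^2$.

So some unsettled $i$ has $z_{i,0}+z_{i,1}\le z$, and both terms are less than $z$. Query position $i$, and recurse on $Z_{i,0}$ and $Z_{i,1}$. Both bounds follow by induction. □

### 4.2 Refuting short lists

Let $R$ be the least power of two with $R^2\ge r^2N/\eta$. Split the variables of $\varphi$ into $R$ *rows* of length $\nu=N/R\le\eta R/r^2$.

For a *seed* $\xi\in GF(R)$, hash a row value $a\in\{0,1\}^\nu$ to $H_\xi(a)=\sum_{j<\nu}a_j\xi^j$. Two distinct values collide on fewer than $\nu$ seeds. By fast multipoint evaluation [GG13, Chapter 10], all $R$ hashes of a row are computed by an efficiently constructible Boolean circuit of fan-in two and size $R(\log N)^{O(1)}$.

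An assignment to $\varphi$ determines the contents of $2R$ *blocks*:

- for each row, a *row block* holds the values of all wires of this circuit, including its inputs and outputs;
- for each seed $\xi$, a *summary block* holds the hashes under $H_\xi$ of all the rows.

Pad all blocks with zeros to a common length $\ell=R(\log N)^{c'}$, where $c'\ge1$ is an absolute constant.

A *test* consists of:

- a seed $\xi$ and a set $\mathcal C$ of $O(\log N)$ clauses;
- an ordinary decision tree on the summary block of $\xi$, and one on the block of each row that contains a variable of $\mathcal C$;
- a nonempty set of *marked* leaves of these trees.

The trees have at most $t$ nodes in total, where $t=\Theta(r\log^2N)$. They may repeat queries. The constants in these bounds are taken large enough for Lemma 4.2. There are $N^{O(t)}$ tests.

A *local solution* of a test gives values to its rows that satisfy $\mathcal C$, and fills their blocks accordingly. It also fills the summary block with any string that has the correct hashes for those rows. The test is *valid* if every local solution reaches a marked leaf in at least one tree.

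Validity can be checked in time $2^{O(\ell)}$. A satisfying assignment of $\varphi$ reaches a marked leaf in every valid test.

**Lemma 4.2** *Let $\varphi$ be far. For each block $B$, let $Z_B\subseteq\mathcal P$ be a $K$-subspace, and suppose that $\sum_B\dim_KZ_B\le\eta rR$. Then there is a valid test in which every marked leaf $T$, on a block $B$, satisfies $Z_B\cap U_T=0$.*

**Proof:** Call a block *large* if $\dim_KZ_B>r$. At most $\eta R$ blocks are large. Every other block has a tree and a list from Lemma 4.1.

Call a string in the list of a row *legal* if it satisfies all gate equations of the circuit. A row *collides* at $\xi$ if two legal strings in its list have different inputs and the same hash under $H_\xi$. A row collides at no more than $r^2\nu/2\le\eta R/2$ seeds. So at least half of the seeds have at most $\eta R$ colliding rows. Choose such a seed $\xi$ whose summary block is not large.

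Call a row *good* if it is not large and does not collide at $\xi$. Call a clause *good* if all its variables lie in good rows. At most $2\eta N\Delta\le\gamma N/2$ clauses are not good.

Each string $u$ in the list of the summary defines an assignment $a^u$, as follows. In each good row, take the input of a legal list string whose hash is the one recorded in $u$. This input is unique if it exists. Set all remaining variables to zero.

Each $a^u$ violates at least $\gamma N/2$ good clauses, and there are at most $\Delta N$ clauses. A greedy choice therefore gives a set $\mathcal C$ of $O(\log r)$ good clauses such that every $a^u$ violates one of them.

Take the trees of Lemma 4.1 for the summary and for the rows of $\mathcal C$. At each leaf that carries a list string, attach a path that compares the block with that string on certain positions, and stops at the first disagreement. The positions are:

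- for a summary string, the hashes of the rows of $\mathcal C$;
- for an illegal row string, the wires of a violated gate;
- for a legal row string, its hash under $H_\xi$ and its variables that occur in $\mathcal C$.

The trees now have $O(r\log^2N)$ nodes in total. Mark every leaf except those reached when a comparison succeeds. A marked leaf either had $Z_B\cap U_T=0$ already, or adds a condition that the encoding of the list string fails. In both cases $Z_B\cap U_T=0$. The summary tree has at least one marked leaf.

Suppose that a local solution reaches no marked leaf. Its summary then agrees with some list string $u$ on the hashes of the rows of $\mathcal C$. Each of these rows passes the comparison with a string in its own list. That string is legal, since the block of the row satisfies every gate. Its hash is the one recorded in $u$, so its input is the corresponding row of $a^u$.

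Hence the local solution agrees with $a^u$ on all variables of $\mathcal C$. It therefore violates a clause of $\mathcal C$, a contradiction. So the test is valid. □

### 4.3 From tests to subspaces

Let $\mathcal U$ be the direct sum of $2R$ copies of $\mathcal P$, one for each block. Regard each $U_T$ as lying in the copy of its block. Put
$$t'=t\lceil(\ell\delta+1)/R\rceil,\qquad L=4Rt's,\qquad D=\frac{\eta rL}{4s_0}.$$
We work in $\mathcal U^t\times\mathcal U^{t'}$. Let $n$ be its dimension over $GF(2)$.

For a valid test $\tau$, list its marked leaves as $T_1,\dots,T_t$, with repetitions if needed. For a matrix $A\in K^{t\times t'}$, define the nonzero $K$-subspace
$$W_{\tau,A}=\{(Y,YA):Y\in U_{T_1}\times\dots\times U_{T_t}\},$$
where $Y$ is treated as a row vector with entries in $\mathcal U$. We have $\dim W_{\tau,A}\le st(\ell\delta+1)\le L$.

Sample $2n^2$ uniformly random matrices. Let $W_1,\dots,W_M$ be the spaces $W_{\tau,A}$ for all valid tests and all sampled matrices. Since $M\le 2n^2N^{O(t)}$, we can fix $s=\Theta(t\log N)$, a multiple of $s_0$, such that
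$$2^s\ge8ML. \tag{7}$$
With this choice $n=N^{O(1)}$ and $|F|>2D+2$. Moreover,
$$L=\Theta\big(r^5\sqrt N(\log N)^{c_1}\big),\qquad\text{where } c_1=c'+5. \tag{8}$$

**Lemma 4.3**

1. *If $\varphi$ is satisfiable, some $K$-subspace $Q$ with $\dim Q\le L$ hits every $W_i$.*
2. *If $\varphi$ is far, then with probability $1-o(1)$ no $GF(2)$-subspace $Q$ with $\dim Q\le D$ hits every $W_i$.*

**Proof:** For part 1, let $Z\subseteq\mathcal U$ be spanned by the encodings of the $2R$ blocks of a satisfying assignment. Take $Q=Z^t\times Z^{t'}$, which has dimension $2R(t+t')s\le L$. In each valid test, some block reaches a marked leaf $T_j$. Let $Y$ have the encoding of that block in position $j$ and zeros elsewhere. Then $(Y,YA)$ is a nonzero element of $Q\cap W_{\tau,A}$.

For part 2, replace $Q$ by its $F$-span, so that $\dim_FQ\le D$. For each matrix $A$, consider the $F$-linear map
$$B_A:Q\to\mathcal U^{t'},\qquad B_A(Y,Y')=Y'-YA.$$
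Let $\rho\le D$ be the largest rank of $B_A$ over all $A\in K^{t\times t'}$.

The entries of $B_A$ are affine functions of the $F$-coordinates of $A$. By the Schwartz–Zippel lemma applied to a minor, a random $A$ attains rank $\rho$ with probability at least $1-\rho/|F|\ge1/2$. There are at most $2^{n^2}$ spaces $Q$. So with probability $1-o(1)$, for every $Q$ some sampled matrix attains the maximal rank. Fix $Q$ and such a matrix $A$.

We claim that
$$(Y,Y')\in\ker B_A\quad\Longrightarrow\quad YA'\in\mathrm{im}\,B_A\ \text{ for every }A'\in K^{t\times t'}. \tag{9}$$
Suppose that this fails for some $(Y,Y')$ and $A'$. Choose $v_i=(Y_i,Y_i')\in Q$, for $1\le i\le\rho$, with independent images under $B_A$. For $\theta\in F$, consider the $\rho+1$ vectors
$$B_Av_i-\theta Y_iA'\quad(1\le i\le\rho),\qquad YA'.$$
They are independent at $\theta=0$, so one of their minors is a nonzero polynomial in $\theta$ of degree at most $\rho$. Hence they are also independent at some $\theta\ne0$. For that $\theta$ they all lie in the image of $B_{A+\theta A'}$, which maps $(Y,Y')$ to $-\theta YA'$. This contradicts the maximality of $\rho$, and proves (9).

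Let $Z\subseteq\mathcal U$ be the $K$-span of the entries of $Y$, over all $(Y,Y')\in\ker B_A$. Apply (9) to the matrices $A'$ with a single nonzero entry, and take sums. This gives $Z^{t'}\subseteq\mathrm{im}\,B_A$. Therefore
$$t'(s/s_0)\dim_KZ\le D,\qquad\text{that is,}\qquad\dim_KZ\le\eta rR.$$

Apply Lemma 4.2 to the intersections of $Z$ with the $2R$ copies of $\mathcal P$. We get a valid test $\tau$ with $Z\cap U_{T_j}=0$ for all $j$. Any element $(Y,YA)$ of $Q\cap W_{\tau,A}$ lies in $\ker B_A$. So the $j$-th entry of $Y$ lies in $Z\cap U_{T_j}$, and $Y=0$. Thus $Q$ misses $W_{\tau,A}$. □

### 4.4 The target function

View each $W_i$ as a space of parities on $n$ bits. Independently for each $i$, let $V_i$ be a uniformly random coset of $W_i^\perp$. Let $f=-1$ on $\bigcup_iV_i$, and $f=+1$ elsewhere. Set $m=2^{L+8}$.

**Lemma 4.4**

1. *If $\varphi$ is satisfiable, then with probability at least $0.99$ the function $f$ has a tree of size at most $m$.*
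2. *If $\varphi$ is far, then with probability $1-o(1)$ every tree of size at most $2^{D-2}$ has error at least $128/m$.*

**Proof:** For part 1, query the space $Q$ of Lemma 4.3. This creates at most $2^L$ cells. Both $Q$ and $W_i$ are $K$-subspaces, so $\dim(Q\cap W_i)\ge s$. A given cell therefore intersects $V_i$ with probability at most $2^{-s}$, independently over $i$.

Membership in one $V_i$ can be decided by a path of at most $L$ queries that stops at the first violated equation. So a cell that intersects $j$ of the $V_i$ can be finished with at most $(L+1)^j$ leaves. By (7), the expectation of this quantity is at most $(1+L2^{-s})^M\le2$. The expected size of the tree is thus at most $2^{L+1}$, and Markov's inequality applies.

For part 2, (7) gives $\Pr[f=-1]\le M2^{-s}\le1/8$. We may assume that the tree has error at most $1/8$. It then outputs $+1$ with probability at least $3/4$. By Claim 2.1, at least half of the inputs reach leaves labeled $+1$ of depth at most $D$.

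By Lemma 4.3, the query space of each such leaf misses some $W_i$. By Claim 2.1, the set $V_i$ then fills at least a $2^{-L}$ fraction of its cell. The error is therefore at least $2^{-L-1}=128/m$. □

Choosing $r$ gives the second main result.

**Theorem 4.5** *Assume rETH. There is a constant $c$ such that the following holds for every rational $\alpha\in[0,1/11]$ and every constant $C$. No proper learner with error $1/m$ and hypothesis size at most $m^{C(\log m)^\alpha}$ runs in time*
$$\mathrm{poly}(n)\cdot2^{(\log m)^{2-10\alpha}/(\log\log m)^c}.$$
*Moreover, no proper learner with error $1/m$ runs in time $\mathrm{poly}(n)\cdot2^{(\log m)^{12/11}/(\log\log m)^c}$, whatever the size of its hypothesis.*

**Proof:** Take
$$r=\big\lceil N^{\alpha/(2-10\alpha)}(\log N)^{c_1+2}\big\rceil.$$
The exponent of $N$ is at most $1/12$, so this choice is allowed. By (8),
$$\log m=\Theta(L)=\Theta\big(N^{1/(2-10\alpha)}(\log N)^{6c_1+10}\big).$$
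We have $D=\Theta(rL/\log N)$ and $c_1+1>\alpha(6c_1+10)$. Hence $D/L^{1+\alpha}\to\infty$, and every permitted hypothesis has size at most $2^{D-2}$.

Given $\varphi$, construct the sets $V_i$, and run the learner on $f$ for its allotted time. Reject unless it returns a tree of the permitted size. Estimate the error of that tree from $m^3$ random inputs, and accept if the estimate is at most $2/m$. By Lemma 4.4, a satisfiable formula is accepted with probability at least $0.6$, and a far formula with probability $o(1)$.

The construction and each evaluation of $f$ take time $2^{O(L)}$, and $L\le N^{11/12+o(1)}$. Also $n=N^{O(1)}$, $\log\log m=\Theta(\log N)$, and
$$(\log m)^{2-10\alpha}=O\big(N(\log N)^{12c_1+20}\big).$$
For $c=12c_1+21+c_0$, a constant number of repetitions contradicts Theorem 2.2.

For the last statement, take $\alpha=1/11$ and $C=1$. On these instances $n=(\log m)^{O(1)}$, so a learner with the stated running time cannot write down more than $m^{(\log m)^{1/11}}$ leaves. □

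In particular, under rETH no proper learner runs in time $\mathrm{poly}(n,m,1/\varepsilon)$.

## 5 Extensions and Open Problems

Both reductions use the learner only to decide whether a small, accurate tree exists. The same time bounds therefore hold, under rETH, for distinguishing functions with a tree of size $m$ from functions that have no hypothesis of the stated size and error. Neither reduction hides the target. In Theorem 3.6 the algorithm may be given the truth table, and in Theorem 4.5 it may be given the sets $V_i$.

We do not know whether the strengths of the two theorems can be combined. At constant error, is time $m^{(\log m)^{1-o(1)}}$ still needed when the hypothesis may have size $m^C$? The constant $\varepsilon$ in Theorem 3.6 is small, and we have not shown that the theorem holds for every $\varepsilon<1/2$.

The exponent $12/11$ comes from the factor $r^5$ in (8), and we do not claim that it is optimal. Replacing this factor by $r^a$ would give the exponent $1+1/(2a+1)$.

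## References

[BLQT22] G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *J. ACM*, 2022. arXiv:2109.00637.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[CGS20] A. Chattopadhyay, A. Garg, and S. Sherif. Towards stronger counterexamples to the log-approximate-rank conjecture. arXiv:2009.02717, 2020.

[CMS19] A. Chattopadhyay, N. Mande, and S. Sherif. The log-approximate-rank conjecture is false. In *STOC*, 2019.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[Fel06] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. In *STOC*, 2006.

[Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

[FS12] M. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In *STOC*, 2012.

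[GG13] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[GK16] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36(2), 2016.

[GRT26] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[GX13] V. Guruswami and C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. In *STOC*, 2013.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[KM93] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 22(6), 1993.

[KST23a] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023. arXiv:2210.06375.

[KST23b] C. Koch, C. Strassle, and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *FOCS*, 2023. arXiv:2307.04093.

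[KST24] C. Koch, C. Strassle, and L.-Y. Tan. Superconstant inapproximability of decision tree learning. arXiv:2407.01402, 2024.

[Mer87] R. Merkle. A digital signature based on a conventional encryption function. In *CRYPTO*, 1987.

[MN14] M. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 60(5), 2014.

[PY91] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.
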